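\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\fv}{\frac{\partial f}{\partial\bv}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
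\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{rem}{Remark}

\title{Convergence of Coarse Gradient Descent\\ beyond Rotation-Invariant Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with quantized activations are trained along a coarse gradient, in which a straight-through estimator replaces the derivative of the activation. Yin et al.\ proved a convergence theorem for normalized coarse gradient descent on a two-layer network with binary activation and standard Gaussian inputs. We show that this theorem fails for a Gaussian whose covariance has condition number $12$: the iteration is driven away from the global minimizer. We then add a correction that vanishes for rotation-invariant inputs, and extend the theory to input distributions that may be anisotropic, non-centered, non-symmetric and heavy-tailed. With a suitable ratio between the learning rates of the two layers, the whole sequence of iterates converges from every initialization. For symmetric inputs every ratio works, and for centered elliptical inputs the loss also decreases monotonically. The original theorem is a special case. When the first layer learns fast enough, the iterates converge linearly to the global minimizer from one of any generic pair of small opposite initializations of the second layer, with no symmetry assumption on the data.
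\end{abstract}

\section{Introduction}

Storing the activations of a neural network in a few bits makes inference much cheaper \cite{hubara,cai}. It also makes the sample loss piecewise constant in the hidden weights, so that back-propagation returns zero. In practice one differentiates a surrogate of the activation in the backward pass. This device is the straight-through estimator (STE) \cite{bengio}, and the direction it produces was named the coarse gradient by Yin, Zhang, Lyu, Osher, Qi and Xin \cite{bcgd}. Their main theorem concerns a two-layer network with binary activation, two trainable layers and standard Gaussian inputs. It states that normalized coarse gradient descent with the ReLU STE and a small step size decreases the population loss monotonically, and that the expected coarse gradient tends to zero.

\medskip

Later analyses of this model have kept the rotation invariance of the data. Yin et al.\ \cite{ste} treated the ReLU and clipped ReLU STEs without normalization, assuming that the hidden weights stay away from zero, and noted that other rotation-invariant laws can be handled alike. Jeong, Xin and Yin \cite{jxy} obtained finite-sample guarantees for Gaussian data, binary weights and a known second layer. They observed in experiments that the STE can fail on non-Gaussian data and that normalization helps. Results that allow other data concern different problems: hinge-loss classification with a fixed output layer \cite{long,ying}, or fitting a finite sample with a wide network whose features stay close to their initial values \cite{eamaz}. For ReLU-type activations, convolutional filters can be learned from non-Gaussian data when the second layer is fixed \cite{dlt,convotron}, and both layers can be learned from symmetric data by a method that relies on piecewise linearity \cite{dugoel}.

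\medskip

This leaves a basic question about the theorem of \cite{bcgd}: \emph{does coarse gradient descent owe its convergence to the rotation invariance of the inputs, and if so, can it be repaired?} We answer both parts positively.

\begin{enumerate}
\item We show that the theorem is false for a centered Gaussian with condition number $12$ (Proposition \ref{prop:fail}). The failure occurs for every ratio of the two learning rates, and also for some non-Gaussian inputs with isotropic covariance.

\item We add a correction term that is zero in the setting of \cite{bcgd}. For a large class of inputs and STEs, we prove that the corrected iterates converge from every initialization (Theorem \ref{thm:main}). The inputs need no symmetry, no centering and no moment beyond the first. For non-symmetric inputs we require the first layer to learn slowly enough. The result contains \cite[Theorem 1]{bcgd} and strengthens its conclusion to convergence of the whole sequence. For centered Gaussians, saddle points are avoided from almost every initialization (Corollary \ref{cor}).

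\item For the same class of inputs, we prove linear convergence to the global minimizer from an explicit set of initializations when the first layer learns fast enough (Theorem \ref{thm:global}). For isotropic log-concave inputs the rate is independent of the input dimension.
\end{enumerate}
To our knowledge, these are the first convergence guarantees for this model without rotation invariance. As in \cite{bcgd}, they concern expected gradients.

\medskip

Section \ref{sec:model} sets up the model. Section \ref{sec:corr} gives the counterexample and the correction, and section \ref{sec:analysis} contains the convergence analysis. All proofs are in the appendix.

\bigskip

\noindent{\bf Notations.}
Vectors and matrices are in bold, $\|\cdot\|$ is the Euclidean or spectral norm, $\one$ is the all-ones vector, and $\odot$ is the entrywise product. The angle between two vectors is $\theta(\cdot,\cdot)\in[0,\pi]$. A measure is called rotation-invariant if every orthogonal map preserves it, and a random vector $\bz$ is symmetric if $-\bz$ has the same law. The letters $c,C$ denote positive constants that depend only on $\underline\nu$, $\overline\nu$ and $\mu'$ from Assumptions \ref{asm:data} and \ref{asm:ste}. They may change from line to line unless they carry a subscript.

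\section{Activation Quantization with General Inputs}\label{sec:model}

Let $\sigma(x)=1_{\{x>0\}}$, $m\ge1$ and $n\geq2$. The rows of the input $\bZ\in\R^{m\times n}$ are independent copies of a random vector $\bz\in\R^n$. Given teacher parameters $\bv^*\neq\zero$ and $\|\bw^*\|=1$, the sample loss and the population loss of \cite{bcgd} are
\[
\ell(\bv,\bw;\bZ)=\frac12\Big(\bv^\top\sigma(\bZ\bw)-(\bv^*)^\top\sigma(\bZ\bw^*)\Big)^2,
\qquad f(\bv,\bw)=\E_\bZ[\ell(\bv,\bw;\bZ)].
\]
We take $\bw$ on the unit sphere throughout. The coarse gradient in $\bw$ given by an STE $\mu'$, and its expectation, are
\[
\bg(\bv,\bw;\bZ)=\bZ^\top\big(\mu'(\bZ\bw)\odot\bv\big)\Big(\bv^\top\sigma(\bZ\bw)-(\bv^*)^\top\sigma(\bZ\bw^*)\Big),
\qquad \bar\bg=\E_\bZ[\bg].
\]
The setting of \cite{bcgd} is $\bz\sim\mathcal N(\zero,\bI)$ and $\mu'=\sigma$. We replace it by two assumptions, which are in force for the rest of the paper.

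\begin{asm}\label{asm:data}
Let $n_0=\min\{n,3\}$. There are rotation-invariant measures $\underline\nu\neq0$ and $\overline\nu$ on $\R^{n_0}$, with $\overline\nu(\{\zero\})=0$ and $\int(1+\|\bx\|)\,\mathrm d\overline\nu<\infty$, such that
\[
\underline\nu\le \mathrm{Law}(\bU^\top\bz)\le\overline\nu
\]
for every $\bU\in\R^{n\times n_0}$ with orthonormal columns.
\end{asm}

\begin{asm}\label{asm:ste}
The function $\mu':\R\to[0,\infty)$ has bounded variation, vanishes on $(-\infty,0]$, and satisfies $\mu'(0+)>0$.
\end{asm}

Assumption \ref{asm:ste} covers the ReLU, clipped ReLU and log-tailed ReLU STEs \cite{cai}. Assumption \ref{asm:data} is modeled on conditions used for learning halfspaces \cite{dktz}. The two measures may be arbitrarily far apart, so the law of $\bz$ need not be close to a rotation-invariant one. Examples are:
\begin{itemize}
\item Any rotation-invariant law with $\E\|\bz\|<\infty$ and no atom at the origin.
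\item Any density that is bounded below near the origin and is $O\big((1+\|\bz\|)^{-n-1-\delta}\big)$ for some $\delta>0$. One projects the two radial bounds. This includes nondegenerate Gaussians with arbitrary mean and covariance, their finite mixtures, and multivariate Student laws with more than one degree of freedom.
\item Any isotropic log-concave law. Its marginals are isotropic and log-concave, and in dimension $n_0$ such densities obey a universal lower bound near the origin \cite{lv} and a universal exponentially decaying upper bound \cite{klt}. Here $\underline\nu$ and $\overline\nu$ depend only on $n_0$.
\end{itemize}

\section{Corrected Coarse Gradient}\label{sec:corr}

\subsection{Failure of the Uncorrected Iteration}

We allow the learning rate of $\bw$ to differ from that of $\bv$ by a rate factor $\gamma>0$. Normalized coarse gradient descent then reads
\begin{equation}\label{eq:plain}
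\bv^{t+1}=\bv^t-\eta\,\E_\bZ\Big[\frac{\partial\ell}{\partial\bv}(\bv^t,\bw^t;\bZ)\Big],\qquad
\bw^{t+1}=\frac{\bw^t-\gamma\eta\,\bar\bg(\bv^t,\bw^t)}{\|\bw^t-\gamma\eta\,\bar\bg(\bv^t,\bw^t)\|},
\end{equation}
and $\gamma=1$ is the iteration of \cite{bcgd}.

\begin{prop}\label{prop:fail}
Let $n=2$, $\bz\sim\mathcal N(\zero,\mathrm{diag}(1,L))$ with $L\ge12$, $\mu'=\sigma$, $\bv^*=\one$ and $\bw^*=(1,1)^\top/\sqrt2$. There is $\delta>0$, depending only on $L$, such that the following holds for every $\gamma>0$ and all sufficiently small $\eta$. If $\bv^0=\chi_0\one$ with $\frac m{m+1}\le\chi_0<1$, and $\bw^0=(\cos\vartheta,\sin\vartheta)^\top$ with $\frac\pi4<\vartheta\le\frac\pi2$, then the iterates of \eqref{eq:plain} satisfy
\[
\liminf_{t\to\infty}f(\bv^t,\bw^t)\ge\delta m .
\]
\end{prop}

These initializations come arbitrarily close to $(\bv^*,\bw^*)$, where $f=0$. So the loss is not monotone and the global minimizer is unstable, however small the step size is.

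\begin{rem}
Isotropy of the covariance does not prevent this. Let $\bm\Sigma=\mathrm{diag}(1,L)$ and $\omega=L^2(\bz^\top\bm\Sigma^{-1}\bz)^2/\|\bz\|^4\ge1$. Multiply $\bz$ by a random factor in $\{\frac12,2\omega-1\}$ with conditional mean $1$, and hence conditional second moment $\omega$. This changes neither $f$ nor $\bar\bg$. Integration in polar coordinates shows that the new covariance is a multiple of $\bI$.
\end{rem}

\subsection{The Correction}

The cause of the failure is the vector
\[
\bq(\bw)=\E\big[\bz\,\mu'(\bz^\top\bw)\big].
\]
It carries no information about the teacher, yet a multiple of it is present in $\bar\bg$. For rotation-invariant inputs it is parallel to $\bw$, and the normalization absorbs it. In general it pushes $\bw$ sideways. We put $H(\bw)=\la\bq(\bw),\bw\ra$, which is positive by Lemma \ref{lem:field} below, and define the \emph{corrected coarse gradient}
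\begin{equation}\label{eq:corr}
\hat\bg(\bv,\bw)=\bar\bg(\bv,\bw)-\la\bar\bg(\bv,\bw),\bw\ra\Big(\frac{\bq(\bw)}{H(\bw)}-\bw\Big).
\end{equation}
The iteration we analyze is
\begin{equation}\label{eq:iter}
\begin{cases}
\bv^{t+1}=\bv^t-\eta\,\E_\bZ\big[\frac{\partial\ell}{\partial\bv}(\bv^t,\bw^t;\bZ)\big],\\
\bw^{t+1/2}=\bw^t-\gamma\eta\,\hat\bg(\bv^t,\bw^t),\\
\bw^{t+1}=\bw^{t+1/2}/\|\bw^{t+1/2}\|.
\end{cases}
\end{equation}
The only new quantity is $\bq$, an average that needs no labels. For rotation-invariant inputs $\bq=H\bw$, so \emph{the iterations \eqref{eq:plain} and \eqref{eq:iter} are then identical}.

\medskip

For the ReLU STE the correction has a familiar meaning. In that case $H(\bw)=\E\max\{\bz^\top\bw,0\}$ and $\bq=\nabla H$. Dividing the pre-activations by $H(\bw)$ leaves the forward pass unchanged, and back-propagation through this division gives the tangential part of $\hat\bg$, divided by $H$. For centered inputs $H(\bw)=\frac12\E|\bz^\top\bw|$, so this is the $L^1$ batch normalization that was proposed in \cite{wu,hoffer} for its low cost and numerical stability.

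\section{Analysis of Corrected Coarse Gradient Descent}\label{sec:analysis}

\subsection{Population Loss and Expected Coarse Gradient}

We abbreviate $\theta=\theta(\bw,\bw^*)$, $b=\bv^\top\bv^*$, $s=\one^\top\bv$ and $s^*=\one^\top\bv^*$. A subscript $t$ indicates the value at $(\bv^t,\bw^t)$. In the spirit of \cite{dlt}, we split the half-space on which the student fires according to the response of the teacher:
\begin{gather*}
p=\E[\sigma(\bz^\top\bw)],\qquad p^*=\E[\sigma(\bz^\top\bw^*)],\qquad p_+=\E[\sigma(\bz^\top\bw)\sigma(\bz^\top\bw^*)],\\
\bq_\pm=\E\big[\bz\,\mu'(\bz^\top\bw)\,\sigma(\pm\bz^\top\bw^*)\big],\qquad H_\pm=\la\bq_\pm,\bw\ra .
\end{gather*}
Hyperplanes through the origin are null sets by Assumption \ref{asm:data}. Hence $\bq=\bq_++\bq_-$ and $H=H_++H_-$.

\begin{lem}\label{lem:formula}
Let $\bA(\bw)=p(1-p)\bI+p^2\one\one^\top$ and $\bB(\bw)=(p_+-pp^*)\bI+pp^*\one\one^\top$. Then
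\begin{gather}
f=\tfrac12\bv^\top\bA\bv-\bv^\top\bB\bv^*+\tfrac12(\bv^*)^\top\bA(\bw^*)\bv^*,\qquad
\E_\bZ\Big[\frac{\partial\ell}{\partial\bv}\Big]=\fv=\bA\bv-\bB\bv^*,\notag\\
\bar\bg=a\,\bq-b\,\bq_+,\qquad\text{where }a=(1-p)\|\bv\|^2+ps^2-p^*(ss^*-b).\label{eq:gbar}
\end{gather}
Moreover, with $r=\la\bar\bg,\bw\ra$,
\begin{equation}\label{eq:factor}
\hat\bg=r\,\bw-b\,\bd(\bw),\qquad\text{where }\bd(\bw)=\frac{H_-\bq_+-H_+\bq_-}{H}.
\end{equation}
\end{lem}

So the filter follows a fixed vector field $\bd$, and the second layer only sets the signed speed. The key fact is that $\bd$ always correlates positively with $\bw^*$. This replaces the explicit Gaussian computation in \cite[Lemma 4]{bcgd}.

\begin{lem}\label{lem:field}
On the unit sphere the following hold.
\begin{enumerate}
\item $H\ge c$, and $p$, $p_+$, $\bq_\pm$, $\bd$ are bounded by $C$ and $C$-Lipschitz.
\item $\alpha\bI\preceq\bA\preceq m\bI$, where $\alpha\in(0,\frac14]$ depends only on $\underline\nu$. The minimizer $\bar\bv(\bw)=\bA^{-1}\bB\bv^*$ of $f(\cdot,\bw)$ is bounded by $C\|\bv^*\|$ and $C\|\bv^*\|$-Lipschitz.
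\item $\la\bd,\bw\ra=0$, $\ \|\bd\|\le C\sin\theta$, and $\la\bd,\bw^*\ra\ge c\sin^2\theta$.
\end{enumerate}
\end{lem}

\subsection{Convergence from Every Initialization}

For general inputs we have no descent inequality for $f$. We measure the progress of the filter instead by
\[
\Lambda(\bw)=\log\cot\frac{\theta}{2}=\frac12\log\frac{1+\bw^\top\bw^*}{1-\bw^\top\bw^*},
\]
which tends to $\pm\infty$ as $\bw\to\pm\bw^*$. From now on $\|\bw^0\|=1$, the sequence $\{(\bv^t,\bw^t)\}$ is generated by \eqref{eq:iter}, and $M$ is any number with $M\ge\|\bv^0\|+\|\bv^*\|$.

\begin{lem}\label{lem:step}
There is $c_1\in(0,1]$ such that, if
\[
\eta\le\eta_1:=\frac{c_1}{m(1+\gamma M^2)},
\]
then for all $t$ we have $\|\bv^t\|\le CM$, $|r_t|\le CmM^2$, $\|\bw^{t+1}-\bw^t\|\le C\gamma\eta|b_t|$, and
\begin{equation}\label{eq:h}
\bw^{t+1}=\frac{\bw^t+h_t\bd(\bw^t)}{\|\bw^t+h_t\bd(\bw^t)\|},\qquad h_t=\frac{\gamma\eta\, b_t}{1-\gamma\eta\, r_t},\qquad \gamma\eta|r_t|\le\frac12 .
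\end{equation}
If $\bw^0=\pm\bw^*$, then $\bw^t$ is constant. Otherwise $\bw^t\neq\pm\bw^*$ for all $t$, and
\begin{equation}\label{eq:Lambda}
\Lambda_{t+1}-\Lambda_t=\omega_t\,\gamma\eta\, b_t\qquad\text{with }c\le\omega_t\le C .
\end{equation}
\end{lem}

By \eqref{eq:Lambda}, the only obstacle to convergence is a persistent oscillation in the sign of $b_t$.

\begin{lem}\label{lem:limit}
Let $\eta\le\eta_1$.
\begin{enumerate}
\item If the positive parts or the negative parts of $\{b_t\}$ are summable, then $\{\bw^t\}$ converges. In the second case the limit is not $-\bw^*$, unless $\bw^0=-\bw^*$.
\item If $\{\bw^t\}$ converges, then $\{(\bv^t,\bw^t)\}$ converges to a point $(\bv,\bw)$ such that
\begin{equation}\label{eq:critical}
\bv=\bar\bv(\bw),\qquad\text{and}\qquad \bw=\pm\bw^*\ \text{ or }\ \bv^\top\bv^*=0 .
\end{equation}
At every such point $\fv$, $\bar\bg$ and $\hat\bg$ vanish.
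\end{enumerate}
\end{lem}

Since $\bar\bv(\bw^*)=\bv^*$, the case $\bw=\bw^*$ is the teacher. For standard Gaussian inputs, \eqref{eq:critical} is exactly the list of stationary and non-differentiable critical points in \cite{bcgd}. Our main theorem rules out persistent oscillation.

\begin{thm}\label{thm:main}
There is a constant $c_0>0$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $\gamma\|\bv^*\|^2\le c_0$, or
\item[(b)] $\bz$ is symmetric and $\gamma>0$ is arbitrary.
\end{itemize}
Then there is $\eta_0>0$, depending on the initialization only through $M$, such that for every $\eta<\eta_0$:
\begin{enumerate}
\item The sequence $\{(\bv^t,\bw^t)\}$ converges to a point satisfying \eqref{eq:critical}. In particular, $\E_\bZ\big[\frac{\partial\ell}{\partial\bv}(\bv^t,\bw^t;\bZ)\big]$ and $\E_\bZ[\bg(\bv^t,\bw^t;\bZ)]$ tend to $\zero$. In case (a) this holds for all $\eta\le\eta_1$.
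\item If $\bz$ is centered elliptical, that is, $\bz=\bS\bm\zeta$ with $\bS$ symmetric positive definite and $\bm\zeta$ rotation-invariant, then $\{f(\bv^t,\bw^t)\}$ is non-increasing.
\end{enumerate}
\end{thm}

Taking $\bz\sim\mathcal N(\zero,\bI)$, $\mu'=\sigma$ and $\gamma=1$ gives \cite[Theorem 1]{bcgd}.\footnote{We do not use the Lipschitz estimate for $\nabla f$ in \cite[Lemma 2]{bcgd}. It cannot hold near $\bw^*$ when $b\ne0$, because $\partial f/\partial\bw$ has constant length $|b|/(2\pi)$ and reverses direction across $\bw^*$.} In two situations we can say more about the limit.

\begin{cor}\label{cor}
Fix $\gamma>0$ and $M$, and let $\eta$ be sufficiently small.
\begin{enumerate}
\item If $\bz$ is symmetric and $(\one^\top\bv^*)^2\ge\frac{m+1}2\|\bv^*\|^2$, then $(\bv^t,\bw^t)\to(\bv^*,\bw^*)$ whenever $\bw^0\neq-\bw^*$.
\item If $\bz\sim\mathcal N(\zero,\bm\Sigma)$ with $\bm\Sigma\succ0$, then $\{\bw^t\}$ converges to $\bw^*$ or $-\bw^*$ for almost every initialization with $\|\bv^0\|+\|\bv^*\|\le M$.
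\end{enumerate}
\end{cor}

By the first part, the corrected iteration reaches the global minimizer from all the initializations in Proposition \ref{prop:fail}.

\subsection{Linear Convergence to the Global Minimizer}

With a large rate factor, the filter gets close to $\bw^*$ before $b_t$ has time to change sign. This requires no symmetry.

\begin{thm}\label{thm:global}
There is a constant $C_1$ with the following property. Suppose that
\begin{equation}\label{eq:init}
\bw^0\ne-\bw^*,\qquad (\bv^0)^\top\bv^*>0,\qquad s^*(s_0-s^*)\le\frac{1-p^*}{2p^*}\|\bv^*\|^2 .
\end{equation}
Put $\beta=\min\{(\bv^0)^\top\bv^*,\frac12\|\bv^*\|^2\}$ and $T_0=\tan(\theta_0/2)$. If
\[
\gamma\ge C_1\,mM\|\bv^*\|\,\beta^{-2}\log(e+T_0)\qquad\text{and}\qquad\eta\le\eta_1,
\]
then for all $t\ge0$,
\[
\|\bw^t-\bw^*\|\le2T_0\,e^{-c\gamma\beta\eta t},\qquad
\|\bv^t-\bv^*\|\le M(1+CT_0)\,e^{-\alpha\eta t}.
\]
\end{thm}

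\begin{rem}
Since $s^*(s_0-s^*)\le s_0^2/4$, the last condition in \eqref{eq:init} holds whenever $\|\bv^0\|^2\le\frac{2(1-p^*)}{mp^*}\|\bv^*\|^2$. For almost every such $\bv^0$ and every $\bw^0\ne-\bw^*$, one of $\pm\bv^0$ therefore satisfies \eqref{eq:init}. The idea of restarting with flipped signs comes from \cite{du}. For Gaussian inputs and $\gamma=1$, \cite[Remark 1]{bcgd} asserts convergence to the teacher, without a rate, under the stronger conditions $\theta_0<\pi/2$, $b_0>0$ and $s^*(s_0-s^*)\le0$.
\end{rem}

\section{Concluding Remarks}

The descent property of normalized coarse gradient descent can be destroyed by moderate anisotropy of the data. A single label-free direction is responsible. Once it is removed, the filter moves along a vector field that points toward the teacher, for every distribution in a class that requires no symmetry. This gives convergence from every initialization, and linear convergence to the teacher under \eqref{eq:init}.

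Some limitations remain. For non-symmetric inputs our theorems cover small and large rate factors but not those in between, and a limit with $\bv^\top\bv^*=0$ is a zero of the coarse gradient that need not be stationary for $f$. Monotonicity of the loss is proved only for centered elliptical inputs. Finite samples, dependent rows and multi-bit activations are not treated here.

\clearpage
\section*{Appendix}

\subsection*{A. Additional Preliminaries}

\begin{lem}\label{lem:bv}
Let $\psi:\R\to\R$ have total variation $\mathrm{TV}(\psi)<\infty$. For unit vectors $\bw,\tilde\bw,\bu$,
\[
\E\Big[(1+|\bz^\top\bu|)\,\big|\psi(\bz^\top\bw)-\psi(\bz^\top\tilde\bw)\big|\Big]\le C\,\mathrm{TV}(\psi)\,\theta(\bw,\tilde\bw).
\]
\end{lem}

\begin{proof}
Identify an $n_0$-dimensional subspace containing the three vectors with $\R^{n_0}$. The expectation is at most $\int(1+\|\bx\|)\,|\psi(\bx^\top\bw)-\psi(\bx^\top\tilde\bw)|\,\mathrm d\overline\nu$. Average the integrand over the rotations of a plane containing $\bw$ and $\tilde\bw$, which preserve $\overline\nu$ and $\|\bx\|$. The second factor becomes
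\[
\frac1{2\pi}\int_0^{2\pi}\big|F(\varphi)-F(\varphi-\theta(\bw,\tilde\bw))\big|\,\mathrm d\varphi,\qquad F(\varphi)=\psi(\varrho\cos\varphi),
\]
where $\varrho$ is the length of the projection of $\bx$ onto that plane. The variation of $F$ over a period is at most $2\,\mathrm{TV}(\psi)$. So this average is at most $\mathrm{TV}(\psi)\,\theta(\bw,\tilde\bw)/\pi$.
\end{proof}

\begin{lem}\label{lem:wedge}
Let $J_\pm=\pm\la\bq_\pm,\bw^*\ra$. Then $H_-,J_-\ge c\,\theta^2$ and $H_+,J_+\ge c\,(\pi-\theta)^2$.
\end{lem}

\begin{proof}
All four are expectations of nonnegative random variables. Replacing $\bw^*$ by $-\bw^*$ exchanges the two claims, so we prove the first, and we may assume $\theta>0$. In a plane containing $\bw$ and $\bw^*$, choose polar coordinates for the projection of $\bz$ such that $\bz^\top\bw=\varrho\sin\varphi$ and $\bz^\top\bw^*=\varrho\sin(\varphi-\theta)$. The planar projection of $\underline\nu$ is nonzero, rotation-invariant and has no atom at the origin. Hence the law of $(\varrho,\varphi)$ dominates the product of a fixed nonzero measure on some interval $[\varrho_1,\varrho_2]\subset(0,\infty)$ and Lebesgue measure on $[0,2\pi)$.

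Fix $\varepsilon\in(0,\frac14]$ such that $\mu'\ge\mu'(0+)/2$ on $(0,2\pi\varepsilon\varrho_2]$. The event $\{\varrho_1\le\varrho\le\varrho_2,\ \varepsilon\theta\le\varphi\le2\varepsilon\theta\}$ has probability at least $c\theta$. On it, both $\varphi$ and $\theta-\varphi$ lie in $[\varepsilon\theta,(1-\varepsilon)\pi]$. Therefore $\bz^\top\bw\ge c\theta$, $-\bz^\top\bw^*\ge c\theta$ and $\mu'(\bz^\top\bw)\ge c$ there, and the claim follows.
\end{proof}

\begin{lem}\label{lem:sym}
Let $\bz$ be symmetric, and define
\begin{gather*}
\kappa(\bw)=4p_+-1,\qquad \kappa_c=\frac{-(s^*)^2}{(m+1)\|\bv^*\|^2-(s^*)^2},\qquad k(\bw)=\frac{\kappa(\bw)-\kappa_c}4,\\
\bv_c=(\bI+\one\one^\top)^{-1}(\kappa_c\bv^*+s^*\one).
\end{gather*}
Then $|\kappa|\le1$, $\kappa(\pm\bw^*)=\pm1$, $\bv_c^\top\bv^*=0$, the matrix $\bA=\frac14(\bI+\one\one^\top)$ is constant, and
\begin{equation}\label{eq:fsym}
f=\frac18\Big(\|\bv\|^2-2\kappa b+\|\bv^*\|^2+(s-s^*)^2\Big),\qquad \fv=\bA(\bv-\bv_c)-k\,\bv^* .
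\end{equation}
\end{lem}

\begin{proof}
Put $p=p^*=\frac12$ and $0\le p_+\le\frac12$ in Lemma \ref{lem:formula}, so that $\bB\bv^*=\frac14(\kappa\bv^*+s^*\one)=\bA\bv_c+k\bv^*$. The identity $(\bI+\one\one^\top)^{-1}=\bI-\frac1{m+1}\one\one^\top$ gives $\bv_c^\top\bv^*=0$.
\end{proof}

\begin{lem}\label{lem:ell}
Let $\bz=\bS\bm\zeta$ be centered elliptical, and let $\rho(\bw)=\cos\theta(\bS\bw,\bS\bw^*)$ for $\bw\ne\zero$. Then $\kappa=1-\frac2\pi\arccos\rho$. For unit $\bw\ne\pm\bw^*$ we have $\bd=\chi\nabla\rho$, where $\chi=\chi(\bw)$ is positive and bounded.
\end{lem}

\begin{proof}
Let $\bx=\bS\bw/\|\bS\bw\|$ and $\bx^*=\bS\bw^*/\|\bS\bw^*\|$. By the invariance of $\bm\zeta$, we have $p_+=(\pi-\arccos\rho)/(2\pi)$, and $\bq_\pm$ lie in the span of $\bS\bx$ and $\bS\bx^*$. So does $\bd$. Being orthogonal to $\bw$, it is a multiple of $\nabla\rho=\bS(\bx^*-\rho\bx)/\|\bS\bw\|$. Now
\[
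\la\nabla\rho,\bw^*\ra=(1-\rho^2)\,\|\bS\bw^*\|/\|\bS\bw\|
\]
is bounded above and below by positive multiples of $\sin^2\theta$, because an invertible linear map changes sines of angles by bounded factors. The same is true of $\la\bd,\bw^*\ra$ by Lemma \ref{lem:field}, and $\chi$ is the ratio of the two.
\end{proof}

\subsection*{B. Proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:fail}]
We use the formulas of Lemmas \ref{lem:formula}, \ref{lem:sym} and \ref{lem:ell}. By symmetry $\bq(\bw^*)=\bq_+-\bq_-$, so $2\bq_+=\bq(\bw)+\bq(\bw^*)$. Let $\bv=\chi\one$ and $u=(m+1)\chi-m$. The next iterate of $\bv$ is again a multiple of $\one$, and
\begin{equation}\label{eq:u}
u_{t+1}=u_t+\tfrac{(m+1)\eta}4(\kappa_t-u_t),\qquad -\bar\bg=\tfrac{m\chi}2\big(\bq(\bw^*)-u\,\bq(\bw)\big).
\end{equation}
Parametrize $\bw$ as the unit vector along $(\sqrt L\cos\varphi,\sin\varphi)$. Then $\bw^*$ corresponds to $\varphi^*=\arctan\sqrt L$, and for $\varphi\in[\varphi^*,\frac\pi2]$,
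\[
\bq(\bw)=\tfrac1{\sqrt{2\pi}}(\cos\varphi,\sqrt L\sin\varphi)^\top,\qquad \kappa(\varphi)=1-\tfrac2\pi(\varphi-\varphi^*)\in(0,1].
\]
The inner product of $-\bar\bg$ with the tangent vector $(-\sin\varphi,\sqrt L\cos\varphi)$ is, for $u\ge0$, a positive multiple of
\[
\Psi(\varphi,u)=L\sin\varphi^*\cos\varphi-\cos\varphi^*\sin\varphi-u(L-1)\sin\varphi\cos\varphi .
\]
Write the update of $\bw$ as $\varphi_{t+1}=G(\varphi_t,u_t)$. On $[\varphi^*,\frac\pi2]\times[0,1]$ the function $G(\varphi,u)-\varphi$ is $O(\eta)$ in the $C^1$ norm. So for small $\eta$, $G$ is increasing in $\varphi$, and $G-\varphi$ has the sign of $\Psi$. We also take $(m+1)\eta\le4$.

The function $\Psi$ is non-increasing in $u$, and $\Psi(\frac\pi2,u)<0$. Moreover $\Psi(\varphi^*,1)=0$ and
\[
\frac{\mathrm d}{\mathrm d\varphi}\Psi(\varphi,\kappa(\varphi))\Big|_{\varphi=\varphi^*}=\frac{2\sqrt L}{\pi(1+L)}\big(L-1-\pi\sqrt L\big)>0\qquad(L\ge12).
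\]
Choose $\bar\varphi\in(\varphi^*,\frac\pi2)$, depending only on $L$, with $\Psi(\varphi,\kappa(\varphi))>0$ on $(\varphi^*,\bar\varphi]$. For $\varphi'\in(\varphi^*,\bar\varphi]$, the rectangle $[\varphi',\frac\pi2]\times[0,\kappa(\varphi')]$ is invariant. Indeed, $u_{t+1}$ is a convex combination of $u_t$ and $\kappa_t$, and on the rectangle
\[
\varphi'\le G(\varphi',u)\le G(\varphi,u)\le G(\tfrac\pi2,u)\le\tfrac\pi2 .
\]
Every initialization in the statement lies in such a rectangle. Hence $\varphi_-:=\liminf\varphi_t>\varphi^*$, and \eqref{eq:u} gives $\limsup u_t\le\kappa(\varphi_-)$.

Suppose that $\varphi_-<\bar\varphi$. By continuity there is a small $\varepsilon>0$ such that $G(\varphi,u)\ge\varphi+\varepsilon$ whenever $|\varphi-\varphi_-|\le\varepsilon$ and $0\le u\le\kappa(\varphi_-)+\varepsilon$. For all large $t$ we then have
\[
\varphi_{t+1}\ge G(\varphi_--\varepsilon/2,\,u_t)\ge\varphi_-+\varepsilon/2,
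\]
a contradiction. Thus $\varphi_-\ge\bar\varphi$. By \eqref{eq:fsym}, $f\ge\frac18(1-\kappa^2)\|\bv^*\|^2$, so we may take $\delta=\frac18(1-\kappa(\bar\varphi)^2)$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:formula}]
Independence of the rows gives $\E[\sigma(\bZ\bw)\sigma(\bZ\bw)^\top]=\bA$ and $\E[\sigma(\bZ\bw)\sigma(\bZ\bw^*)^\top]=\bB$. This yields $f$ and its gradient in $\bv$. Let $\bZ_i^\top$ be the $i$-th row. Since $\mu'\sigma=\mu'$,
\[
\E\big[\bZ_i\mu'(\bZ_i^\top\bw)\sigma(\bZ_j^\top\bw)\big]=\begin{cases}\bq,&i=j,\\ p\,\bq,&i\ne j,\end{cases}
\qquad
\E\big[\bZ_i\mu'(\bZ_i^\top\bw)\sigma(\bZ_j^\top\bw^*)\big]=\begin{cases}\bq_+,&i=j,\\ p^*\bq,&i\ne j.\end{cases}
\]
Summing with weights $v_iv_j$ and $-v_iv_j^*$ gives \eqref{eq:gbar}. The linear map $\bx\mapsto\bx-\la\bx,\bw\ra\bq/H$ sends $\bq$ to $\zero$, $\bq_+$ to $\bd$, and $\bar\bg$ to $\hat\bg-r\bw$. Applying it to \eqref{eq:gbar} proves \eqref{eq:factor}.
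\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:field}]
1. Boundedness of $\bq_\pm$ follows from that of $\mu'$ and from the first moment of $\overline\nu$. Lemma \ref{lem:bv}, applied to $\sigma$ and to $\mu'$, shows that $p$, $p_+$ and $\bq_\pm$ are $C$-Lipschitz. Lemma \ref{lem:wedge} gives $H\ge c$. The claims on $\bd$ follow.

2. We have $p_{\min}\le p\le1-p_{\min}$ with $p_{\min}=\underline\nu(\R^{n_0})/2$. The eigenvalues of $\bA$ are $p(1-p)$ on $\one^\perp$ and $p+(m-1)p^2$ on $\one$, so we can take $\alpha=p_{\min}(1-p_{\min})$. On the same eigenspaces, $\bA^{-1}\bB$ has eigenvalues
\[
\frac{p_+-pp^*}{p(1-p)}\qquad\text{and}\qquad\frac{(p_++(m-1)pp^*)/m}{(p+(m-1)p^2)/m}.
\]
All numerators and denominators are bounded by $1$ and $C$-Lipschitz, and the denominators are at least $p_{\min}^2$.

3. First, $H\la\bd,\bw\ra=H_-H_+-H_+H_-=0$. Next, $\bq_-=\zero$ at $\bw^*$ and $\bq_+=\zero$ at $-\bw^*$. So $\bd(\pm\bw^*)=\zero$, and part 1 gives $\|\bd\|\le C\min\{\theta,\pi-\theta\}\le C\sin\theta$. Finally, by Lemma \ref{lem:wedge},
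\[
\la\bd,\bw^*\ra=\frac{H_-J_++H_+J_-}{H}\ge c\,\theta^2(\pi-\theta)^2\ge c\sin^2\theta .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:step}]
The update of $\bv$ is
\begin{equation}\label{eq:v}
\bv^{t+1}=(\bI-\eta\bA_t)\bv^t+\eta\bA_t\,\bar\bv(\bw^t).
\end{equation}
Since $\eta\le1/m$, each of the components of $\bv^{t+1}$ along $\one$ and in $\one^\perp$ is a convex combination of the corresponding components of $\bv^t$ and $\bar\bv(\bw^t)$. Hence $\|\bv^t\|\le CM$ and $|b_t|\le CM^2$, and \eqref{eq:gbar} gives $|r_t|\le CmM^2$. For small $c_1$ we get $\gamma\eta|r_t|\le\frac12$. By \eqref{eq:factor},
\[
\bw^{t+1/2}=(1-\gamma\eta r_t)\big(\bw^t+h_t\bd(\bw^t)\big)\ne\zero .
\]
This proves \eqref{eq:h}, with $|h_t|\le2\gamma\eta|b_t|\le Cc_1$. The angle between $\bw^t$ and $\bw^{t+1}$ is $\arctan(|h_t|\|\bd\|)\le C\gamma\eta|b_t|$, and it is zero if $\bw^t=\pm\bw^*$.

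Let $\bw^t\neq\pm\bw^*$, and write $u=\cos\theta_t$, $u'=\cos\theta_{t+1}$ and $h=h_t$. From $u'\sqrt{1+h^2\|\bd\|^2}=u+h\la\bd,\bw^*\ra$ we obtain
\[
\big|u'-u-h\la\bd,\bw^*\ra\big|\le\tfrac12h^2\|\bd\|^2\le Ch^2(1-u^2).
\]
Also $c(1-u^2)\le\la\bd,\bw^*\ra\le\|\bd\|\sin\theta_t\le C(1-u^2)$. So for small $c_1$ we have $u'-u=\omega h(1-u^2)$ with $c\le\omega\le C$ and $|\omega h|\le\frac14$. Then
\[
1+u'=(1+u)\big(1+\omega h(1-u)\big),\qquad 1-u'=(1-u)\big(1-\omega h(1+u)\big).
\]
The two last factors lie in $[\frac12,\frac32]$ and differ by $2\omega h$. Thus $|u'|<1$, and the mean value theorem for the logarithm gives \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:limit}]
1. We may assume $\bw^0\ne\pm\bw^*$. If both parts are summable, Lemma \ref{lem:step} shows that $\{\bw^t\}$ has finite length and that $\Lambda_t$ is bounded. If only the negative parts are summable, then $\Lambda_t\to+\infty$ and $\bw^t\to\bw^*$. If only the positive parts are, then $\bw^t\to-\bw^*$.

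2. Let $\bw^t\to\bw$. By \eqref{eq:v},
\[
\|\bv^{t+1}-\bar\bv(\bw)\|\le(1-\alpha\eta)\|\bv^t-\bar\bv(\bw)\|+\|\bar\bv(\bw^t)-\bar\bv(\bw)\|,
\]
so $\bv^t\to\bar\bv(\bw)$. If $\bw\ne\pm\bw^*$, then $\Lambda_t$ converges, and \eqref{eq:Lambda} forces $b_t\to0$. This proves \eqref{eq:critical}. Lemma \ref{lem:formula} gives the identity $\bv^\top\fv=pa-p_+b$. At $\bv=\bar\bv(\bw)$ we have $\fv=\zero$, and therefore
\[
\bar\bg=b\,\Big(\frac{p_+}p\,\bq-\bq_+\Big).
\]
This vanishes if $b=0$. It also vanishes at $\bw^*$, where $p_+=p$ and $\bq_+=\bq$, and at $-\bw^*$, where $p_+=0$ and $\bq_+=\zero$. By \eqref{eq:corr}, $\hat\bg$ vanishes too.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Let $\eta\le\eta_1$. By Lemma \ref{lem:limit} and continuity, part 1 follows once $\{\bw^t\}$ is shown to converge. For this we may assume $\bw^0\ne\pm\bw^*$.

\medskip
\noindent\emph{Part 1, case (a).}
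We use an invariant cone argument. Put
\[
\bar b_t=\bar\bv(\bw^t)^\top\bv^*,\qquad e_t=\|\bv^*\|\,\|\bv^t-\bar\bv(\bw^t)\|,\qquad\delta=\alpha\eta/4,
\]
so that $|b_t-\bar b_t|\le e_t$. By Lemmas \ref{lem:field} and \ref{lem:step}, for small $c_0$,
\[
\|\bv^*\|\,\|\bar\bv(\bw^{t+1})-\bar\bv(\bw^t)\|\le C\gamma\|\bv^*\|^2\eta|b_t|\le\delta|b_t| .
\]
Together with \eqref{eq:v} this gives
\[
e_{t+1}\le(1-4\delta)e_t+\delta|b_t|,\qquad|\bar b_{t+1}-\bar b_t|\le\delta|b_t| .
\]
If $\bar b_t\ge e_t$ for some $t$, then $0\le b_t\le2\bar b_t$, and hence $e_{t+1}\le(1-2\delta)\bar b_t\le\bar b_{t+1}$. By induction $b_j\ge0$ for all $j\ge t$. In the same way, $-\bar b_t\ge e_t$ implies $b_j\le0$ for all $j\ge t$. If neither ever happens, then $|b_t|\le2e_t$ and $e_{t+1}\le(1-2\delta)e_t$ for all $t$, so $\sum_t|b_t|<\infty$. In all three cases Lemma \ref{lem:limit} applies.

\medskip
\noindent\emph{Part 1, case (b).}
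Along the flow lines of $\bd$ the iteration resembles a damped oscillator. We adapt two classical tools for such systems, an energy with a small cross term and \L ojasiewicz's length estimate; see \cite{haraux}. For the rest of this proof, $K>0$ and the constants in $O(\cdot)$ may depend on the model, on $\gamma$ and on $M$, but not on $\eta$ or $t$. Put $\bxi^t=\bv^t-\bv_c$. By Lemma \ref{lem:sym},
\begin{equation}\label{eq:xi}
\bxi^{t+1}=(\bI-\eta\bA)\bxi^t+\eta k_t\bv^*,\qquad b_t=(\bv^*)^\top\bxi^t,\qquad\tfrac14\bI\preceq\bA\preceq m\bI .
\end{equation}

\emph{Step 1: trajectories that come near $\pm\bw^*$.}
Suppose $k_j\ge k_*\ge0$ for $t_0\le j<t$. Unrolling \eqref{eq:xi}, and using $(\bv^*)^\top(\bI-\eta\bA)^i\bv^*\ge(1-\eta m)^i\|\bv^*\|^2$, we get
\begin{equation}\label{eq:capture}
b_t\ge-Ke^{-\eta(t-t_0)/4}+\frac{k_*\|\bv^*\|^2}m\big(1-e^{-\eta m(t-t_0)}\big).
\end{equation}
The same bound holds for $-b_t$ if $k_j\le-k_*$ for these $j$. If $\kappa_c\le-1$, then $k\ge0$ everywhere. In that case \eqref{eq:capture} with $k_*=0$ and $t_0=0$ shows that the negative parts of $\{b_t\}$ are summable, and we are done.

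Now let $-1<\kappa_c\le0$, so that $k(\bw^*)>0>k(-\bw^*)$. Choose $R,k_*>0$ with $\pm k\ge k_*$ on $\{\pm\Lambda\ge R\}$. Choose $T$, independent of $\eta$, such that the right side of \eqref{eq:capture} is nonnegative when $\eta(t-t_0)\ge T$. By \eqref{eq:Lambda}, $|\Lambda_{t+1}-\Lambda_t|\le K_0\eta$ for some $K_0$. Set $R'=R+K_0(T+1)$.

If $\Lambda_{t_0}\ge R'$ for some $t_0$, then $\Lambda_t\ge R$ from $t_0$ up to and including the first $t$ with $\eta(t-t_0)\ge T$. From then on, \eqref{eq:capture} and \eqref{eq:Lambda} give $b_t\ge0$ and $\Lambda_{t+1}\ge\Lambda_t\ge R$ by induction, so Lemma \ref{lem:limit} applies. The case $\Lambda_{t_0}\le-R'$ is analogous. We may therefore assume that $|\Lambda_t|\le R'$ for all $t$.

\emph{Step 2: coordinates along the flow.}
Let $\Phi_\tau$ be the flow of the Lipschitz tangent field $\bd$ on the sphere. By Gronwall's inequality it is Lipschitz in $(\tau,\bw)$ for bounded $\tau$. Along the flow, $\Lambda$ grows at the rate $\la\bd,\bw^*\ra/\sin^2\theta\in[c,C]$. Hence each $\bw\ne\pm\bw^*$ is uniquely of the form $\Phi_\tau(\by)$ with $\Lambda(\by)=0$, and $|\tau|\le|\Lambda(\bw)|/c$.

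The maps $\tau(\bw)$ and $\by(\bw)=\Phi_{-\tau(\bw)}(\bw)$ are Lipschitz on the band $\{|\Lambda|\le R'+1\}$. Indeed, for $\bw,\tilde\bw$ in the band and $\tau=\tau(\bw)$,
\[
c\,|\tau(\tilde\bw)-\tau|\le|\Lambda(\Phi_{-\tau}\tilde\bw)|=|\Lambda(\Phi_{-\tau}\tilde\bw)-\Lambda(\Phi_{-\tau}\bw)|\le K\|\tilde\bw-\bw\|,
\]
because both images lie in a fixed larger band, on which $\Lambda$ is Lipschitz. By \eqref{eq:h}, both $\bw^{t+1}$ and $\Phi_{h_t}(\bw^t)$ equal $\bw^t+h_t\bd(\bw^t)+O(h_t^2)$, and for small $\eta$ both lie in the band. So the coordinates $(\tau_t,\by^t)$ of $\bw^t$ satisfy
\begin{equation}\label{eq:flow}
\tau_{t+1}=\tau_t+h_t+O(h_t^2),\qquad\|\by^{t+1}-\by^t\|=O(h_t^2),\qquad h_t=\gamma\eta b_t+O(\eta^2|b_t|).
\end{equation}

\emph{Step 3: a Lyapunov function.}
Define
\[
V(\tau,\by)=\int_0^\tau k(\Phi_x(\by))\,\mathrm dx,\qquad V_t=V(\tau_t,\by^t),\qquad Q_t=\|\bxi^t\|^2+k_t^2 .
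\]
For bounded $\tau$, both $V$ and $\partial V/\partial\tau$ are Lipschitz. Thus \eqref{eq:flow} and \eqref{eq:xi} give
\begin{align*}
V_{t+1}-V_t&=k_th_t+O(h_t^2)=\gamma\eta\,k_tb_t+O(\eta^2Q_t),\\
\tfrac12\|\bxi^{t+1}\|^2-\tfrac12\|\bxi^t\|^2&\le-\tfrac\eta4\|\bxi^t\|^2+\eta\,k_tb_t+K\eta^2Q_t .
\end{align*}
Moreover, $b_{t+1}-b_t=\eta\big(\|\bv^*\|^2k_t-(\bv^*)^\top\bA\bxi^t\big)$ and $|k_{t+1}-k_t|\le K\eta|b_t|$. By Young's inequality there is $K_1>0$ such that
\[
b_{t+1}k_{t+1}-b_tk_t\ge\tfrac\eta2\|\bv^*\|^2k_t^2-K_1\eta\|\bxi^t\|^2-K\eta^2Q_t .
\]
Consider the bounded sequence
\[
\mathcal E_t=\frac12\|\bxi^t\|^2-\frac{V_t}\gamma-\frac{b_tk_t}{8K_1}.
\]
In its increment the terms $\eta k_tb_t$ cancel, and for small $\eta$,
\[
\mathcal E_{t+1}-\mathcal E_t\le-\frac\eta8\|\bxi^t\|^2-\frac{\eta\|\bv^*\|^2}{16K_1}k_t^2+K\eta^2Q_t\le-\frac{\eta Q_t}{K}.
\]
So $\mathcal E_t$ decreases to a limit $\mathcal E_\infty$, and $W_t:=\eta\sum_{j\ge t}Q_j\le K(\mathcal E_t-\mathcal E_\infty)$. In particular $Q_t\to0$, so $V_t\to V_\infty:=-\gamma\mathcal E_\infty$. By \eqref{eq:flow}, $\by^t$ converges to some $\by^\infty$. We have shown that
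\begin{equation}\label{eq:tail}
W_t\le K\big(Q_t+|V_t-V_\infty|\big),\qquad\|\by^t-\by^\infty\|\le K\eta W_t .
\end{equation}

\emph{Step 4: convergence of $\tau_t$.}
The sequence $\{\tau_t\}$ is bounded and its increments tend to zero. Its limit points therefore form a compact interval $\mathcal I$, and $V(\cdot,\by^\infty)=V_\infty$ on $\mathcal I$. Whenever $\tau_t\in\mathcal I$,
\[
|V_t-V_\infty|=|V(\tau_t,\by^t)-V(\tau_t,\by^\infty)|\le K\eta W_t ,
\]
so \eqref{eq:tail} yields $W_t\le KQ_t$ for small $\eta$. Since $W_t-W_{t+1}=\eta Q_t$, for these $t$ we obtain
\begin{equation}\label{eq:length}
|\tau_{t+1}-\tau_t|\le K\eta\sqrt{Q_t}\le K_2\big(\sqrt{W_t}-\sqrt{W_{t+1}}\big).
\end{equation}
Suppose that $\mathcal I$ has length $l>0$. Pick $t_0$ such that $\tau_{t_0}$ is within $l/8$ of the midpoint and $K_2\sqrt{W_{t_0}}\le l/8$. By \eqref{eq:length} and induction, $\tau_t$ stays within $l/4$ of the midpoint for all $t\ge t_0$. This is impossible, as the endpoints of $\mathcal I$ are limit points. Hence $\tau_t$ converges, and so does $\bw^t=\Phi_{\tau_t}(\by^t)$.

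\medskip
\noindent\emph{Part 2.}
Let $\Delta=k_{t+1}-k_t$. We first claim that $b_t\Delta\ge0$ for small $\eta$. This is clear if $\bw^t=\pm\bw^*$. Otherwise we use Lemma \ref{lem:ell}. The function $\rho$ is homogeneous of degree zero and has bounded Hessian on $\{\|\bw\|\ge1\}$, a set which contains the segment from $\bw^t$ to $\bw^t+h_t\bd$. Therefore
\[
\rho(\bw^{t+1})-\rho(\bw^t)=h_t\,\chi\,\|\nabla\rho(\bw^t)\|^2\big(1+O(|h_t|)\big).
\]
As $k$ is an increasing function of $\rho$, the claim follows. Together with $|\Delta|\le K\eta|b_t|$ it gives $b_t\Delta\ge\Delta^2/(K\eta)$.

Let $D=\|\fv(\bv^t,\bw^t)\|$. Since $\eta\|\bA\|\le1$, the update of $\bv$ lowers $f(\cdot,\bw^t)$ by at least $\eta D^2/2$. By \eqref{eq:fsym}, the update of $\bw$ then changes $f$ by $-b_{t+1}\Delta$. Using $|b_{t+1}-b_t|\le\eta\|\bv^*\|D$, we conclude that
\[
f_{t+1}-f_t\le-\frac\eta2D^2-\frac{\Delta^2}{K\eta}+\eta\|\bv^*\|D|\Delta|
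\le-\frac\eta4D^2-\Big(\frac1{K\eta}-\eta\|\bv^*\|^2\Big)\Delta^2 ,
\]
which is nonpositive for small $\eta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
1. The hypothesis means $\kappa_c\le-1$. By Step 1 above and Lemma \ref{lem:limit}, the limit $\bw$ is not $-\bw^*$. Then $H_+>0$ by Lemma \ref{lem:wedge}, so $p_+>0$ and $k(\bw)>0$. By \eqref{eq:fsym}, $\bar\bv(\bw)^\top\bv^*=k(\bw)\,(\bv^*)^\top\bA^{-1}\bv^*>0$. Now \eqref{eq:critical} leaves only $\bw=\bw^*$.

2. We use \cite[Theorem 2]{lee}: if $F$ is a $C^1$ map of a smooth manifold into itself whose differential is everywhere invertible, then the points whose orbits converge to a fixed point at which $DF$ has an eigenvalue of modulus greater than $1$ form a null set.

Let $\mathcal X$ consist of the pairs $(\bv,\bw)$ such that $\bw\ne\pm\bw^*$ is a unit vector and the components of $\bv$ along $\one$ and in $\one^\perp$ have norm less than $M+\sup\|\bar\bv\|$. By Lemma \ref{lem:step} and its proof, for small $\eta$ the map $F$ defined by \eqref{eq:iter} sends $\mathcal X$ into itself. It is smooth there. To see this, locally choose an invertible matrix that depends smoothly on $\bw$ and whose first two rows are $\bw^\top$ and $(\bw^*)^\top$. After the corresponding change of variables in the integrals $p_+$ and $\bq_\pm$, the factors $\sigma$ and $\mu'$ no longer depend on $\bw$, and one can differentiate under the integral sign. By Lemma \ref{lem:field}, $F$ differs from the identity by a map with Lipschitz constant $O(\eta)$. So $DF$ is invertible for small $\eta$.

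Consider a point of $\mathcal X$ satisfying \eqref{eq:critical}. There $b=r=0$, and \eqref{eq:h} and \eqref{eq:xi} give
\[
DF(\dot\bv,\dot\bw)=(\dot\bv,\dot\bw)+\eta\big(-\bA\dot\bv+\la\nabla k,\dot\bw\ra\bv^*,\ \gamma\la\bv^*,\dot\bv\ra\,\bd\big).
\]
By Lemma \ref{lem:ell}, $\omega:=\la\nabla k,\bd\ra>0$. By the intermediate value theorem, the equation $\lambda=\gamma\omega\,(\bv^*)^\top(\bA+\lambda\bI)^{-1}\bv^*$ has a root $\lambda>0$. Then $\big(\omega(\bA+\lambda\bI)^{-1}\bv^*,\bd\big)$ is an eigenvector with eigenvalue $1+\eta\lambda>1$. So such limits arise only from a null set of initializations, and Theorem \ref{thm:main} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:global}]
We compare $\bv^t$ with the sequence obtained by freezing the filter at $\bw^*$. Since $\bB(\bw^*)=\bA(\bw^*)$, that sequence is
\[
\tilde\bv^t=\bv^*+\big(\bI-\eta\bA(\bw^*)\big)^t(\bv^0-\bv^*).
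\]
Put $\tilde b_t=(\tilde\bv^t)^\top\bv^*$, $\tilde s_t=\one^\top\tilde\bv^t$ and $\alpha^*=p^*(1-p^*)$. As $\one$ is an eigenvector of $\bA(\bw^*)$, each step multiplies $\tilde s_t-s^*$ by a factor in $[0,1]$. So the last inequality in \eqref{eq:init} holds with $\tilde s_t$ in place of $s_0$, and
\[
\tilde b_{t+1}=\tilde b_t-\eta\alpha^*\big(\tilde b_t-\|\bv^*\|^2\big)-\eta(p^*)^2s^*(\tilde s_t-s^*)
\ge(1-\eta\alpha^*)\tilde b_t+\eta\alpha^*\frac{\|\bv^*\|^2}2 .
\]
Hence $\tilde b_t\ge\beta$ for all $t$. By Lemmas \ref{lem:formula}--\ref{lem:step}, $\|\fv(\bv^j,\bw^j)-\fv(\bv^j,\bw^*)\|\le CmM\theta_j$. Therefore
\begin{equation}\label{eq:compare}
\|\bv^t-\tilde\bv^t\|\le CmM\,\eta\sum_{j<t}e^{-\alpha\eta(t-1-j)}\,\theta_j .
\end{equation}

We show by induction that $b_t\ge\beta/2$. Assume this for all indices below $t$. By Lemma \ref{lem:step}, $\tan(\theta_j/2)\le T_0e^{-\lambda j}$ for $j\le t$, where $\lambda=c_2\gamma\beta\eta$ and $c_2\in(0,1]$ is a constant. Note that $\lambda\le1$, because $\eta\le\eta_1$. Thus
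\begin{equation}\label{eq:theta}
\theta_j\le\min\{\pi,\,2T_0e^{-\lambda j}\}\qquad(j\le t).
\end{equation}
Splitting the sum at $j=\log(e+T_0)/\lambda$ gives $\sum_{j<t}\theta_j\le C\log(e+T_0)/\lambda$. By \eqref{eq:compare},
\[
|b_t-\tilde b_t|\le\frac{CmM\|\bv^*\|\log(e+T_0)}{\gamma\beta}\le\frac\beta2
\]
if $C_1$ is large enough. This closes the induction. So \eqref{eq:theta} holds for all $j$, which proves the bound on $\|\bw^t-\bw^*\|$.

Finally, $M\|\bv^*\|\ge2\beta$ gives $\gamma\beta\ge2C_1m$, so $\lambda\ge m\eta\ge4\alpha\eta$ for large $C_1$. Inserting \eqref{eq:theta} into \eqref{eq:compare} and summing the geometric series, we get
\[
\|\bv^t-\tilde\bv^t\|\le CMT_0\,\frac{m\eta}\lambda\,e^{-\alpha\eta t}\le CMT_0\,e^{-\alpha\eta t}.
\]
Since $\|\tilde\bv^t-\bv^*\|\le Me^{-\alpha\eta t}$, the bound on $\|\bv^t-\bv^*\|$ follows.
\end{proof}

\end{document}
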